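# HOW FAST CAN A CUTTING PLANE ALGORITHM CONVERGE WHEN ROWS ARE DROPPED? THE CASE OF ONE SMOOTH ACTIVE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex programs over a polytope with a unique optimum, at which one smooth, positively curved constraint is active and $d\ge1$ degrees of freedom remain. If the Kelley or Veinott algorithm uses extreme point solutions and drops its nonbinding rows at every iteration, the constraint violation cannot decrease with an asymptotic ratio smaller than $\cos^2(\pi/(d+2))$. This holds for every such problem and every start. If the constraint is $C^3$ and the optimum is interior to the polytope, suitable starting cuts attain the ratio. With up to $r$ nonbinding rows kept, each digit still costs at least order $d^2/(r+\log(d+1))$ iterations. On a quadratic problem with $d\ge6$, keeping two such rows can strictly improve the best ratio.

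---

Topkis [8] and Eaves and Zangwill [2] justify dropping rows when the objective is strictly quasi-concave. Murphy [6] treats linear subproblems. He shows on a disc that dropping can cause cycling, and he proposes nondegeneracy tests to prevent it. We ask the complementary question: when everything goes well, how fast can the algorithm be?

The earlier rate results known to us are upper bounds, as in Topkis [8], Wolfe [10], and Zhou, Gupta and Udell [12], or lower bounds for specially constructed problems, as in [7] and [11]. Luenberger [5] notes that the effect of dropping on speed is unknown. Our lower bounds apply to every run on every problem in a natural smooth class.

The problem (NLP) is

$$\text{maximize } c\cdot x\quad\text{subject to}\quad G(x)\le0,\quad x\in X. \tag{1}$$

Here $X\subset\mathbb R^n$ is a polytope containing the origin, $G$ is the maximum of finitely many convex $C^1$ constraint functions on $\mathbb R^n$, and $G(0)<0$. The following is assumed throughout.

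**Condition S**

(a) NLP has a unique solution $x^*$, with value $p^*$. Exactly one constraint function, $g$, vanishes at $x^*$.

(b) $g(x)=b\cdot x+f(Ax)$, where $f$ is convex and $C^1$, and is $C^2$ with positive definite Hessian near $z^*=Ax^*$.

(c) The smallest face of $X$ containing $x^*$ has dimension $d+1\ge2$.

One example is a ball in $\mathbb R^{d+1}$ inside a larger box. Another is the reformulation in [6] of a $C^2$ concave objective in $d$ variables with a nondegenerate interior maximum. By changing $A$ and $f$ we may assume $\nabla^2f(z^*)=2I$. Put

$$\rho_d=\cos^2\frac{\pi}{d+2},\qquad \beta=-\log\rho_d. \tag{2}$$

Theorem 1 says that no ratio below $\rho_d$ is possible when all nonbinding rows are dropped. Asymptotically this means at least about $0.23(d+2)^2$ iterations per decimal digit, or some 2,400 when $d=100$. Theorem 2 limits what can be gained by keeping nonbinding rows. Theorem 3 shows that $\rho_d$ is attained when $x^*$ is interior to $X$ and $f$ is $C^3$. Theorem 4 gives the faster run with two extra rows.

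The closest earlier work is geometric. Kanda and Koizumi [3] study sequences in $\mathbb R^d$ in which each point is the circumcenter of the preceding $d+1$. They prove that the smallest scale factor over $d+2$ steps is $\cos^{d+2}(\pi/(d+2))$. In our terms this covers a quadratic constraint when the *oldest* row always leaves, so the constant and the extremal sequence in that case are theirs. Their proof uses a periodicity that is lost when other rows leave, as they do in the simplex method. Our main step, Lemma 4, handles every order of leaving.

## The Algorithm

At iteration $k\ge0$ we maximize $c\cdot x$ over $X$ and the stored cuts. Let $x_k$ be any optimal extreme point, and put $p_k=c\cdot x_k$ and $s_k=G(x_k)$. Choose $w_k=\alpha_kx_k$ with $0<\alpha_k\le1$ and $G(w_k)\ge0$. Cut $k$ is the row $\ell_k(x)\le0$, where $\ell_k$ is the linearization at $w_k$ of a constraint function attaining $G(w_k)$. This is the family used in [6] and [8]. Kelley's cut [4] has $\alpha_k=1$, and Veinott's [9] has $G(w_k)=0$.

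**Definition 1** An *$r$-rule* keeps any subset of the stored cuts of which at most $r$ are nonbinding at $x_k$, and then adds cut $k$. Dropped cuts are not restored.

Murphy's procedure is a 0-rule as long as his tests are passed. We measure speed by

$$R=\liminf_{k\to\infty}s_k^{1/k}. \tag{3}$$

Convergence is not assumed.

Put $z_i=Aw_i$. If cut $i$ comes from $g$, then $g(x)-\ell_i(x)=D(Ax,z_i)$, where

$$D(z,z')=f(z)-f(z')-\nabla f(z')\cdot(z-z').$$

Condition S gives

$$D(z,z')=(1+o(1))|z-z'|^2\ \text{ as }z,z'\to z^*,\qquad D(z^*,z')>0\ \text{ for }z'\ne z^*. \tag{4}$$

The only possible cut binding at $x^*$ is therefore the tangent $\ell^*$ to $g$ at $x^*$. By (c), $x^*$ is never an extreme point of a subproblem, so $s_k>0$ for all $k$.

We allow finitely many distinct linearizations of the constraints as *starting cuts*. If $\ell^*$ is one of them, we give it the number $-1$ and put $z_{-1}=z^*$. The others are nonbinding near $x^*$ and receive no number. Let $I_k$ be the set of numbered cuts stored at iteration $k$, and let $B_k$ be those binding at $x_k$.

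For an illustration take the *model problem*

$$\text{maximize } x_0\quad\text{subject to}\quad g=x_0-1+|y|^2\le0,\quad y\in\mathbb R^d, \tag{5}$$

with $X$ a large box. Kelley's cut at a point with second component $y_i$ is

$$\ell_i=g-|y-y_i|^2\le0. \tag{6}$$

Thus $y_k$ is at distance $\sqrt{s_k}$ from every $y_i$ whose cut is binding, and at least that far from the other stored points. We first show that the same picture holds near any optimum satisfying Condition S.

## Distances Between Cuts

Limits in Lemma 1 are taken along arbitrary sequences of indices, so its error terms are uniform. We say that cut $i$ *tends to the tangent* if it eventually comes from $g$ and $z_i\to z^*$. By (4) and compactness, this happens whenever $\ell_i(x)\to0$ for some points $x\to x^*$.

**Lemma 1**

(a) If $s_k\to0$, then $x_k\to x^*$ and eventually $|B_k|\ge d+1$. Cut $k$ and all cuts in $B_k$ tend to the tangent.

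(b) If $i\in I_k$ and cuts $i$ and $k$ tend to the tangent, then $s_k\to0$ and

$$|z_k-z_i|^2=(1+o(1))\,\bigl(s_k-\ell_i(x_k)\bigr). \tag{7}$$

Proof: (a) Since $p_k\ge p^*$, every limit point of $x_k$ is optimal. Convexity gives $0\le G(w_k)\le\alpha_ks_k+(1-\alpha_k)G(0)$, so

$$|w_k-x_k|=O(s_k). \tag{8}$$

The statements about tending to the tangent follow. Eventually the rows of $X$ binding at $x_k$ also bind at $x^*$, so they have rank at most $n-d-1$. An extreme point requires at least $d+1$ further binding rows.

(b) Since $\ell_i(x_k)\le0$ and $\ell_i(0)\le G(0)$,

$$D(z_k,z_i)=g(w_k)-\ell_i(w_k)\ge G(w_k)+(1-\alpha_k)|G(0)|.$$

Hence $G(w_k)\to0$ and $\alpha_k\to1$, so $s_k\to0$. By (a), eventually $s_k=g(x_k)$, and the gradient of $g-\ell_i$ tends to zero on the segment from $w_k$ to $x_k$. By (8), $D(z_k,z_i)=s_k-\ell_i(x_k)+o(s_k)$. Now use (4). ∎

If $i<j$ both belong to $B_k$, then $i\in I_j$. Lemma 1 and the triangle inequality give

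$$s_j\le(4+o(1))s_k\quad\text{as }s_k\to0. \tag{9}$$

Since $G$ is bounded on $X$, there is a constant $C\ge0$ such that, for all such triples,

$$\log s_j\le\log s_k+C. \tag{10}$$

The next lemma transfers every lower bound on $R$ to the objective values.

**Lemma 2** Under any dropping rule, if $p_k>p^*$ for all $k$, then $\limsup\,(p_k-p^*)^{1/k}\ge R$.

Proof: Otherwise there are $\vartheta<\vartheta_1<R\le1$ with $p_k-p^*=O(\vartheta^k)$, while $s_k$ is at least a positive constant times $\vartheta_1^k$. Move from $x^*$ toward a maximizer of $c\cdot x$ over $X$ until the objective is $p^*+2(p_k-p^*)$. For large $k$ this takes a step of length $O(\vartheta^k)$, and the point reached violates a stored cut. Hence some $i(k)\in I_k$ has $|\ell_{i(k)}(x^*)|=O(\vartheta^k)$. This cut tends to the tangent, and $|z_{i(k)}-z^*|^2=O(\vartheta^k)$.

Suppose $i(k)\ne i(k+1)$, and let $j\le k$ be the larger of the two. The smaller belongs to $I_j$, so (7) gives $s_j=O(\vartheta^k)$. This is impossible for large $k$. Therefore $i(k)$ is eventually constant, and that cut is $\ell^*$. The Kuhn-Tucker conditions then give $p_k=p^*$, a contradiction. ∎

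## The Ratio When All Nonbinding Rows Are Dropped

We construct a weighted average of the numbers $\log s_i$ that falls by at most $\beta$ when any one row is dropped.

A *list* is a vector $\xi\in(-\infty,+\infty]^{d+1}$. It is *realizable of length $m\ge1$* if its finite entries are exactly $\xi_1,\dots,\xi_m$, and there are points $y_0,\dots,y_m$ in a Euclidean space with

$$|y_l-y_i|^2=e^{\xi_l}\qquad\text{for }0\le i<l\le m. \tag{11}$$

For $u,v\ge0$ and a nonnegative vector $Y=(Y_0,\dots,Y_{d+1})$, define

$$\varphi(u,v)=u\log\frac{2u}{u+v}+v\log\frac{2v}{u+v},\qquad E(Y)=\sum_{l=1}^{d+1}\varphi(Y_{l-1},Y_l),$$

$$K(Y,\xi)=\sum_{l=1}^{d+1}(Y_{l-1}-Y_l)\,\xi_l+E(Y). \tag{12}$$

Terms with coefficient zero are taken to be zero. The function $\varphi$ is the summand of the Jensen-Shannon divergence. It is nonnegative and vanishes when $u=v$.

**Lemma 3** Let $\xi$ be realizable of length $m$. If $J\ge0$, $J_0=0$, and $J_l=0$ for $l\ge m$, then $K(J,\xi)\ge0$.

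Proof: Given reals $V_1,\dots,V_m$, put $W_l=V_le^{-\xi_l/2}$ and $W_0=W_{m+1}=0$. The weights $\nu_i=W_{i+1}-W_i$ sum to zero, so

$$0\le\Bigl|\sum_i\nu_iy_i\Bigr|^2=-\sum_{i<l}\nu_i\nu_le^{\xi_l}=\sum_{l=1}^mV_l^2-\sum_{l=1}^{m-1}e^{(\xi_l-\xi_{l+1})/2}V_lV_{l+1}. \tag{13}$$

Take $V_l=(J_{l-1}+J_l)^{1/2}$. Summation by parts, the inequality $\log u\le u-1$, and (13) give

$$-K(J,\xi)=2\sum_{J_l>0}J_l\log\frac{e^{(\xi_l-\xi_{l+1})/2}V_lV_{l+1}}{2J_l}\le\sum V_l^2-2\sum J_l=0.\qquad∎$$

In this section let $\psi=\pi/(d+2)$. For $0\le l\le d+1$ put

$$\mu_l=\kappa\sin(l\psi)\sin((l+1)\psi),\qquad M_l=\sum_{i>l}\mu_i,\qquad M_{-1}=1,$$

where $\kappa$ makes $\sum\mu_l=1$. Thus $\mu_0=\mu_{d+1}=0$, $M_0=1$ and $M_d=0$. Since $\mu_{l-1}+\mu_l=2\kappa\cos\psi\,\sin^2(l\psi)$,

$$E(\mu)=\sum_{l=1}^d\mu_l\log\frac{4\mu_l^2}{(\mu_{l-1}+\mu_l)(\mu_l+\mu_{l+1})}=\beta. \tag{14}$$

Define

$$F(\xi)=\min\{K(Z,\xi):\ 1=Z_0\ge Z_1\ge\dots\ge Z_{d+1}=0,\ \ Z_l\le M_l\text{ for all }l\}. \tag{15}$$

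The value $F(\xi)$ does not depend on $\xi_{d+1}$, and adding a constant to all entries adds that constant to $F$. Also, $F$ is continuous on $[-C,+\infty]^{d+1}$ as an extended real function. Indeed, each $K(Z,\cdot)$ is continuous, $K$ is jointly lower semicontinuous, and $Z$ ranges over a compact set.

The splitting in the next proof is modelled on the IMS localization formula for Schrödinger operators [1].

**Lemma 4** Let $\xi$ be realizable. Form $\xi'$ by deleting any one entry and appending an arbitrary last entry. Then $F(\xi')\ge F(\xi)-\beta$.

Proof: Assume $F(\xi')<\infty$, let $Z'$ attain it, and let entry $i$ be the deleted one. Put $Y_l=Z'_l$ for $l<i$ and $Y_l=Z'_{l-1}$ for $l\ge i$. Then $Y$ is nonincreasing from 1 to 0, and

$$K(Y,\xi)=F(\xi'),\qquad Y_l\le Y^*_l:=M_{l-1}.$$

Finiteness implies $Y_l=0$ for $l\ge m$, where $m$ is the length of $\xi$.

Put $\theta_l=M_l/M_{l-1}$ for $0\le l\le d$, and $\theta_{d+1}=0$. The ratio $\mu_{l+1}/\mu_l=\cos2\psi+\sin2\psi\cot(l\psi)$ decreases for $1\le l\le d$. Hence $M_l/\mu_l$ decreases, and $\theta_l$ is nonincreasing. Split $Y$ into

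$$Z_l=\theta_lY_l,\qquad J_l=(1-\theta_l)Y_l.$$

Then $Z$ is feasible in (15), and Lemma 3 applies to $J$. Therefore

$$F(\xi)\le K(Z,\xi)+K(J,\xi)=F(\xi')+\Delta(Y), \tag{16}$$

where $\Delta(Y)=E(\theta Y)+E((1-\theta)Y)-E(Y)$.

We claim that $\Delta$ is nondecreasing in each coordinate on the nonnegative orthant. It is a sum of terms

$$\varphi(\theta u,\theta'v)+\varphi((1-\theta)u,(1-\theta')v)-\varphi(u,v).$$

With $\bar\theta=(\theta u+\theta'v)/(u+v)$, the derivative of such a term with respect to $u>0$ is

$$\theta\log\frac{\theta}{\bar\theta}+(1-\theta)\log\frac{1-\theta}{1-\bar\theta}\ \ge0.$$

The same holds for $v$, which proves the claim. Hence $\Delta(Y)\le\Delta(Y^*)$.

Finally, $\theta Y^*=M$ and $(1-\theta)Y^*=\mu$. Also $E(Y^*)=E(M)$, because these vectors differ only by a shift and a repeated end value. By (14), $\Delta(Y^*)=\beta$. ∎

We return to the algorithm. Call a set $I=\{i_0<i_1<\cdots\}$ of numbered cuts a *chain* if $i\in B_j$ whenever $i<j$ belong to $I$. Under a 0-rule, the sets $I_k$ and $B_k\cup\{k\}$ and all their subsets are chains.

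The list of $I$ has $\xi_l=\log s_{i_l}$ for $1\le l\le d+1$, with $\xi_l=+\infty$ if $i_l$ does not exist. Write $F(I)=F(\xi)$. By (10), and by taking $Z=(1,0,\dots,0)$ in (15),

$$\xi_l\ge\xi_j-C\ \text{ for }j<l,\qquad \xi_1-C\le F(I)\le\xi_1+\log2. \tag{17}$$

These lists need not be realizable. Much as [6] passes to limiting linear programs, we pass to limiting lists.

**Lemma 5** Under a 0-rule, for every $\eta>0$ there is a $T$ such that:

(a) if $I'$ is a chain $I$ less one member, then $F(I')\ge\min\{F(I),-T\}-\beta-\eta$;

(b) $F(B_k\cup\{k\})\ge\min\{F(B_k),-T\}-\eta$ for all $k$.

Proof: Suppose (a) fails along a sequence with $T\to\infty$. Then $F(I')\to-\infty$ and $F(I')<F(I)-\beta-\eta$. The list of $I'$ arises from the list $\xi$ of $I$ by deleting one entry. (Removing either $i_0$ or $i_1$ deletes $\xi_1$.) By (17), $\xi_1\to-\infty$.

Subtract $\xi_1$ from both lists. Take a subsequence on which the deleted position is fixed and the lists converge in $[-C,+\infty]^{d+1}$. By (17), the finite entries of the limit of $\xi$ occupy positions $1,\dots,m$ for some $m\ge1$. For these positions $s_{i_l}\to0$. By Lemma 1, the points

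$$(z_{i_l}-z_{i_0})/\sqrt{s_{i_1}},\qquad 0\le l\le m,$$

converge along a further subsequence to points satisfying (11). The limiting list is thus realizable, and continuity of $F$ contradicts Lemma 4.

Suppose (b) fails with $T\to\infty$. The two lists must differ among their first $d$ entries, so $|B_k|\le d$. By Lemma 1(a), $s_k$ is then bounded away from zero. On the other hand, the first entry of the list of $B_k\cup\{k\}$ tends to $-\infty$. After subtracting that entry, the new entry tends to $+\infty$. Along a subsequence the two lists therefore have the same limit, at which $F$ is finite. This again contradicts continuity. ∎

This brings us to

**Theorem 1** Under Condition S and any 0-rule,

$$\liminf_{k\to\infty}s_k^{1/k}\ge\cos^2\frac{\pi}{d+2},$$

whatever the starting cuts, the numbers $\alpha_k$, and the choice among optimal extreme points. If $p_k>p^*$ for all $k$, then also $\limsup\,(p_k-p^*)^{1/k}\ge\rho_d$.

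Proof: We have $F(I_0)=+\infty$. The chain $B_k\cup\{k\}$ is reached from $I_0$ by $k+1$ additions as in Lemma 5(b) and at most $k+1$ deletions. Hence

$$F(B_k\cup\{k\})\ge-T-(k+1)(\beta+2\eta).$$

When $s_k$ is small, $B_k$ is nonempty, and (10) and (17) give $\log s_k\ge F(B_k\cup\{k\})-C-\log2$. Let $k\to\infty$ and then $\eta\to0$. The last statement follows from Lemma 2. ∎

## The Ratio When Some Nonbinding Rows Are Kept

Consider an $r$-rule. Put $q=\lceil d/4\rceil$ and $\delta=(36r+4)/d$, and fix a small $\sigma>0$. Give cut $i\ge0$ the *level* $\min\{s_i,\sigma\}$, and give cut $-1$ the level $\sigma$. To the levels of the cuts in $I_k$ adjoin $q$ dummy levels equal to $\sigma$. Let $\tau_k$ be the $q$-th smallest of these levels, and let $P_k$ be the sum of the logarithms of the $q$ smallest.

**Lemma 6** Suppose $\delta\le1/2$ and $\sigma$ is small enough. Let $l_1<\dots<l_j$ be cuts among $k,\dots,k+q-1$, with $l_1,\dots,l_{j-1}\in I_{l_j}$ and all $s_{l_i}<\tau_k$. Then

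$$\max_i s_{l_i}\ge(1-\delta)\,\frac{j}{j+1}\,\tau_k. \tag{18}$$

Proof: Write $\tau=\tau_k$. Let $O$ consist of the cuts in $I_k$ that have level at least $\tau$ and bind at $x_{l_j}$. By Lemma 1(a),

$$N:=|O|\ge d+1-2(q-1)>d/2>r.$$

All but at most $r$ members of $O$ bind at each $x_{l_i}$. Lemma 1 gives the following squared distances between the corresponding points $z$, with errors $o(\tau)$ as $\sigma\to0$:

- at least $\tau$ between two members of $O$;
- at least $s_{l_i}$ between $l_i$ and any earlier $l_{i'}$;
- exactly $s_{l_i}$ between $l_i$ and a member of $O$ binding at $x_{l_i}$;
- at most $9\tau$ between $l_i$ and any member of $O$.

For the last bound, pass through a member of $O$ binding at $x_{l_i}$ and then through $l_j$.

The mean squared distance between two finite sets is at least the sum of their variances. Therefore

$$\frac1j\sum_is_{l_i}+\frac{9r\tau}{N}\ge\frac{N-1}{2N}\,\tau+\frac1{j^2}\sum_i(i-1)s_{l_i}-o(\tau).$$

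It follows that

$$\frac{j+1}{j}\max_is_{l_i}\ge\Bigl(1-\frac{18r+1}{N}-o(1)\Bigr)\tau.$$

Since $(18r+1)/N<\delta-2/d$, this proves (18). ∎

**Theorem 2** Under Condition S, every dropping rule, including dropping nothing, has $R\ge4^{-1/d}$. Every $r$-rule has

$$R\ge\exp\Bigl(-\frac{288r+32+16\log(d+1)}{d^2}\Bigr). \tag{19}$$

Proof: When $s_k$ is small, $|B_k|\ge d+1$, so the second oldest member $j$ of $B_k$ satisfies $0\le j\le k-d$. Induction using (9) gives the first bound. If $\delta>1/2$, then $d<72r+8$, and the first bound implies (19).

Suppose $\delta\le1/2$. Consider the cuts in $I_{k+q}\setminus I_k$ with level below $\tau_k$. By Lemma 6, the $j$-th smallest of their levels is at least the right side of (18). Deleting cuts cannot decrease $P$, so

$$P_{k+q}\ge P_k+\sum_{j=1}^q\log\frac{(1-\delta)j}{j+1}\ge P_k-\log(q+1)-2q\delta.$$

The case $j=1$ of (18) gives $s_l\ge\frac14\tau_k\ge\frac14e^{P_k/q}$ for $k\le l<k+q$. Thus $-\log R\le q^{-2}\log(q+1)+2\delta/q$, which implies (19). ∎

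For $d=1$ and $d=2$ we have $4^{-1/d}=\rho_d$. In these dimensions, keeping nonbinding rows cannot produce a ratio below $\rho_d$.

## Runs That Attain or Improve the Ratio

Both constructions use a family of spirals. Now let $\pi/(d+2)\le\psi<\pi/(d+1)$, and define

$$\gamma=e^\varepsilon=\frac1{\cos\psi},\qquad(d+2a)\psi=\pi,\qquad u_j=\sin((j+a)\psi),\qquad t=-\frac{u_{-1}}{u_0}.$$

Then $u_0,\dots,u_d$ are positive and $u_{d-j}=u_j$. The number $t$ is continuous in $\psi$. It is zero at the left endpoint, lies in $(0,1)$ elsewhere, and tends to 1 at the right endpoint. The case $t=0$ below is the extremal sequence of [3].

**Lemma 7** There are $H>0$ and unit vectors $v_k\in\mathbb R^d$, $k\in\mathbb Z$, any $d$ consecutive ones independent, with

$$\sum_{j=0}^du_jv_{k+j}=0,\qquad v_k+v_{k+d+2}+t(v_{k+1}+v_{k+d+1})=0. \tag{20}$$

The points $y_k=\gamma^{-k}v_k$ satisfy

$$|y_k-y_{k-m}|^2=(1+H)\gamma^{-2k}\bigl(1+\gamma^me(m)\bigr), \tag{21}$$

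where

$$e(1)=\dots=e(d)=0,\qquad e(d+1)=t,\qquad e(d+2)=1-t^2+2t\sinh\varepsilon.$$

If $d\ge3$, then also

$$e(d+3)=(1-t^2)(2\sinh\varepsilon-t)+2t\sinh2\varepsilon,\qquad e(d+4)+t\,e(d+3)>0. \tag{22}$$

Proof: Put $\chi(m)=(\gamma^m-H\gamma^{-m})/2$. Let $\Gamma$ be the matrix indexed by $0,\dots,d$ with unit diagonal and other entries $\chi(|i-j|)$. Equivalently,

$$\Gamma_{ij}=\cosh((i-j)\varepsilon)+\tfrac12(1+H)\bigl(\mathbf 1_{i=j}-\gamma^{-|i-j|}\bigr).$$

Let $(Lw)_i=w_{i+1}+w_{i-1}-2w_i\cosh\varepsilon$. For $0<i<d$,

$$(L\Gamma u)_i=\tfrac12(1+H)(u_{i+1}+u_{i-1}-2\gamma^{-1}u_i)=0.$$

By symmetry, $\Gamma u$ is a multiple of the vector with entries $\cosh((i-d/2)\varepsilon)$. Its first entry is positive at $H=0$ and decreases linearly in $H$. We choose $H>0$ so that $\Gamma u=0$.

The matrix $\Gamma'_{ij}=\gamma^{-i-j}\Gamma_{ij}$ satisfies $\Gamma'_{ii}+\Gamma'_{ll}-2\Gamma'_{il}=(1+H)\gamma^{-2l}$ for $i<l$. By the algebra in (13), its quadratic form on vectors with sum zero is

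$$\sum_{l=1}^dV_l^2-\gamma\sum_{l=1}^{d-1}V_lV_{l+1}.$$

This is positive definite because $\gamma\cos(\pi/(d+1))<1$. Since $\Gamma'$ also has a positive null vector, it is positive semidefinite of rank $d$.

Hence $\Gamma$ is the Gram matrix of unit vectors $v_0,\dots,v_d\in\mathbb R^d$ whose only dependence is $u$. As $\Gamma$ is Toeplitz, an orthogonal map $U$ takes $v_j$ to $v_{j+1}$ for $0\le j<d$. Put $v_k=U^kv_0$. This gives the first relation in (20). The second follows from

$$(1-2\gamma^{-1}\zeta+\zeta^2)\sum_{j=0}^du_j\zeta^j=u_0(1+t\zeta+t\zeta^{d+1}+\zeta^{d+2}). \tag{23}$$

Equation (21) holds with $e(m)=2(\chi(m)-v_0\cdot v_m)/(1+H)$. This function vanishes on $1,\dots,d$, and has $e(0)=-1$ and $e(-1)=-2\sinh\varepsilon$. Put

$$S(m)=u_0^{-1}\sum_{j=0}^du_j\,e(m-j).$$

By (20), $LS=0$. Direct substitution gives $S(d)=-1$ and $S(d-1)=-2\cosh\varepsilon-t$. Hence

$$e(d+1)=S(d+1)=t,\qquad S(d+2)=1+2t\cosh\varepsilon,\qquad S(d+3)>0.$$

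By (23) and $LS=0$,

$$e(m)+e(m-d-2)+t\,[e(m-1)+e(m-d-1)]=2S(m-1)\sinh\varepsilon.$$

Taking $m=d+2,\ d+3,\ d+4$ finishes the proof. ∎

In the model problem put $x_k=(1+H\gamma^{-2k},\,y_k)$, starting late enough that all points are interior to $X$. By (6) and (21),

$$s_k=(1+H)\gamma^{-2k},\qquad \ell_{k-m}(x_k)=-s_k\gamma^me(m). \tag{24}$$

Call $m$ the *age* of cut $k-m$. Let $t=0$, and store the cuts of ages $1,\dots,d+2$. Those of ages $1,\dots,d+1$ bind at $x_k$, and the oldest is strictly slack. By (20), the only dependence among the points $y_i$ of the binding cuts has positive coefficients. The binding rows $(1,2y_i)$ are therefore independent, and the objective is a positive combination of them.

So $x_k$ is the unique solution of the subproblem. We have a run of a 0-rule with ratio $\gamma^{-2}=\rho_d$. It persists on other problems.

**Theorem 3** Assume Condition S, with $x^*$ interior to $X$ and $f$ of class $C^3$ near $z^*$. There are $d+1$ starting cuts from which Kelley's algorithm, dropping exactly the nonbinding cuts, has the following properties. Every subproblem has a unique solution, the multipliers of the binding cuts are bounded away from zero, and both $s_k/\rho_d^k$ and $(p_k-p^*)/\rho_d^k$ have positive finite limits.

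Proof: Here $n=d+1$, and $c$ is a positive multiple of $\nabla g(x^*)$. The Hessian of $g$ at $x^*$ is positive definite on $c^\perp$, since a nonzero vector of $c^\perp$ annihilated by $A$ would give further optima. Choose affine coordinates $(h,y)$ centered at $x^*$ in which $c\cdot x-p^*$ is a positive multiple of $h$ and

$$g=h+|y|^2+O(h^2+|h||y|+|y|^3).$$

Put $g^\lambda(h,y)=\lambda^{-2}g(\lambda^2h,\lambda y)$ and $g^0=h+|y|^2$. By Taylor's formula, $g^\lambda$ and its gradient are jointly $C^1$ in $(\lambda,h,y)$, for small $\lambda$ and bounded $(h,y)$.

Let a state $\omega$ be an ordered set of $d+1$ points. One step intersects the cuts of $g^\lambda$ at these points, appends the intersection, and removes the oldest point. It then rescales $(h,y)$ to $(\gamma^2h,\gamma y)$ and replaces $\lambda$ by $\lambda/\gamma$.

For $t=0$, (20) gives $v_{k+d+2}=-v_k$. Thus $N=2d+4$ steps define a $C^1$ map $\Phi(\lambda,\omega)$ near $(0,\omega^*)$ with $\Phi(0,\omega^*)=\omega^*$, where $\omega^*$ is a state of the model run. We solve

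$$\omega_{j+1}=\Phi(\gamma^{-Nj}\lambda,\ \omega_j),\qquad j\ge0, \tag{25}$$

by Perron's method. Let $Q=\partial_\omega\Phi(0,\omega^*)$, and choose $\vartheta\in(\gamma^{-N},1)$ different from the modulus of every eigenvalue of $Q$. Regard (25) as a $C^1$ equation for $\zeta_j=\omega_j-\omega^*$ in the Banach space with norm $\sup_j\vartheta^{-j}|\zeta_j|$.

Its linearization $\zeta\mapsto(\zeta_{j+1}-Q\zeta_j)$ has finite dimensional kernel. It is also onto: solve forward on the part of the spectrum inside the circle of radius $\vartheta$, and backward on the rest. The implicit function theorem gives a solution for small $\lambda>0$, whose norm tends to zero with $\lambda$.

Over one period of the model run, the multipliers, the violations and the slacks of the leaving rows are all strictly positive. For small $\lambda$ they remain so along (25), while the rows of $X$ and the other constraints are inactive. Hence (25) is a run of the algorithm, started from the cuts at $\omega_0$. The stated limits follow from $\omega_j\to\omega^*$. ∎

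The bound on the multipliers is Murphy's Condition 2. For these problems, then, $\rho_d$ is exactly the best ratio among runs that pass his test at every iteration, provided its threshold is small enough.

Finally, we show that the restriction to 0-rules in Theorem 1 is needed.

**Theorem 4** For every $d\ge6$ there are starting cuts and a 2-rule for which Kelley's algorithm on the model problem has unique subproblem solutions and converges with a ratio strictly smaller than $\rho_d$.

Proof: By (22), $e(d+3)>0$ at $t=0$. For $d\ge6$ we have $\gamma<1/\cos(\pi/7)<1.11$. So at $t=1/2$,

$$e(d+3)=\tfrac32\sinh\varepsilon+\sinh2\varepsilon-\tfrac38<0.157+0.211-0.375<0.$$

Hence some $\psi>\pi/(d+2)$ has $e(d+3)=0$. There $t>0$, and $e(d+1)$, $e(d+2)$ and $e(d+4)$ are positive.

Store the cuts of ages $1,\dots,d+4$, and drop only the oldest at each iteration. By (24), $x_k$ is feasible for the subproblem, the binding ages are $1,\dots,d$ and $d+3$, and exactly two nonbinding cuts are kept.

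It remains to check optimality. Write $v'_i=v_{k-i}$. Eliminating $v'_{d+1}$ from two consecutive instances of the first relation in (20) gives

$$u_0^2\,v'_{d+2}=u_0u_1v'_1+\sin\psi\sum_{i=2}^d\sin((i-1+2a)\psi)\,v'_i.$$

All these coefficients are positive. Substituting into $v'_{d+3}+v'_1+t(v'_2+v'_{d+2})=0$ gives a dependence with positive coefficients among $v'_1,\dots,v'_d,v'_{d+3}$. As before, $x_k$ is the unique solution of the subproblem. By (24) the ratio is $\cos^2\psi<\rho_d$. ∎

We have not determined the best ratio for $r\ge1$ and $d\ge3$, and we do not claim that (19) is sharp. Problems with several active curved constraints are not covered.
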